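# Logarithmic and constant-factor approximations for the partial inverse minimum spanning tree problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial inverse minimum spanning tree problem, a leader changes edge weights within given bounds, as cheaply as possible, so that a given forest $R$ is contained in a minimum spanning tree. The problem is APX-hard, and the best known approximation ratio under the weighted $\ell_1$-norm is $|R|$. We give a deterministic polynomial-time algorithm with ratio $9$ if $R$ is connected, and with ratio $16\lceil\log_2\kappa\rceil+1$ if $R$ has $\kappa\ge2$ connected components. The same ratios hold under the weighted sum Hamming distance. If weights can only be increased, we obtain ratios $8$ and $16\lceil\log_2\kappa\rceil$ for arbitrary nondecreasing separable costs. In that setting, $|R|\ge2$ minimum cut computations already give ratio $2\lceil\log_2|R|\rceil$. The main tool is a rounding procedure for nested cuts whose loss does not depend on the depth of the nesting. Whether a constant ratio is possible for all forests remains open.

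**Keywords:** Bilevel Optimization, Inverse Problems, Minimum Spanning Trees, Approximation Algorithms

**Mathematics Subject Classification:** 90C27, 90C35, 68W25

## 1 Introduction

The partial inverse minimum spanning tree problem (PIMSTP) is a bilevel problem in which the follower computes a minimum spanning tree. The leader wants this tree to contain a forest $R$ of $k$ required edges and pays for modifying the edge weights.

If $R$ is a spanning tree, this is a complete inverse problem and solvable in polynomial time [1]. The partial problem is also polynomial if weights can only be decreased [3]. Once increases are allowed, it is APX-hard already for $k=2$ [15]. The best known approximation ratio under the $\ell_1$-norm is $k$ [16], see also the recent account in [8].

Ley and Merkert [13] solve increase-only partial inverse problems by branch and bound. Their primal bound comes from the complete inverse problem for a lightest completion of $R$. For spanning trees, as for their shortest path example, this bound can be arbitrarily bad. Let $st$ be a required edge of weight $1$. Join a third vertex $v$ to $s$ by one edge of weight $0$, and to $t$ by $n$ parallel edges of weight $1/2$. Making the lightest completion $\{st,sv\}$ optimal by increases costs $n/2$, whereas raising $sv$ costs $1$.

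Ley and Merkert also ask which conditions on $R$, weaker than completeness, make a partial inverse problem tractable. For shortest paths, they suggest a connectivity condition.

The main contribution of this paper is an $O(\log(\kappa+1))$-approximation for the PIMSTP under the weighted $\ell_1$-norm, where $\kappa\le k$ is the number of components of $R$. Both increases and decreases are allowed, with arbitrary bounds. This improves the known ratio exponentially. For connected $R$, the problem is still APX-hard, but our ratio is the constant $9$, however many edges are required.

The proof has three ingredients.

1. The problem decomposes along the components of $R$ with logarithmic loss.
2. For one component, the weights of its edges prescribe a hierarchy of cuts. We round a linear program (LP) so that all levels of this hierarchy lose only a constant factor simultaneously.
3. If required edges may be made lighter, the hierarchy is not known in advance. Our LP tolerates a hierarchy that is only approximately right, which allows us to search for one by the ellipsoid method.

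Throughout, we make the optimistic assumption that it suffices for one minimum spanning tree to contain $R$.

Section 2 defines the problem, gives optimality conditions and reviews the literature. The results are stated in Section 3. Section 4 develops dual and primal bounds, and Section 5 turns them into algorithms.

## 2 The partial inverse minimum spanning tree problem (PIMSTP)

### 2.1 Definition and notation

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges, and let $d\in\mathbb Q^E$ be initial weights. Let $R\subseteq E$ be a forest with $k\ge1$ edges and $\kappa$ components, not counting isolated vertices. Edges in $R$ are *required*, and edges in $N=E\setminus R$ are *ordinary*. The problem is

$$
\begin{aligned}
\min_{w}\quad&\sum_{e\in E}f_e(w_e)\\
\text{s.t.}\quad&l^w\le w\le u^w,\\
&R\text{ is contained in a minimum spanning tree for }d+w.
\end{aligned}
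\tag{PIMSTP}
$$

The bounds satisfy $l^w\le0\le u^w$ and are rational or infinite. Following [13], we write PIMSTP-W+ if $l^w=0$.

Each cost function $f_e$ has $f_e(0)=0$, is nonincreasing to the left of $0$, and is nondecreasing to the right of $0$. We assume that its values at rational points are rational and computable in polynomial time. For $c_e\ge0$, the choice $f_e(w_e)=c_e|w_e|$ gives the *weighted $\ell_1$-norm*. Charging $c_e$ whenever $w_e\ne0$ gives the *weighted sum Hamming distance*.

We write $\mathrm{OPT}$ for the optimal value, $\delta(S)$ for the set of edges with exactly one end in $S$, $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$.

### 2.2 Optimality conditions

The first lemma is a form of the standard optimality conditions for spanning trees.

**Lemma 2.1.** *For weights $\theta\in\mathbb R^E$, the following are equivalent.*

1. *Some minimum spanning tree contains $R$.*
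2. *Every $r\in R$ lies in a cut whose other edges are all ordinary and have weight at least $\theta_r$.*
3. *Every cycle that meets $R$ has an ordinary edge at least as heavy as all its required edges.*

*Proof.* For 1 ⇒ 2, take the fundamental cut of $r$. For 2 ⇒ 3, take the cut of a heaviest required edge of the cycle; the cycle crosses it a second time. For 3 ⇒ 1, run Kruskal's algorithm and break ties in favour of required edges. A rejected edge $r\in R$ would close a cycle whose ordinary edges are all strictly lighter than $r$. □

We call such weights $\theta$ *admissible*. Let $\Theta$ be the set of all finite numbers among $d_e$, $d_e+l^w_e$ and $d_e+u^w_e$ for $e\in E$. Its elements are called *levels*. A *grid solution* is a feasible $w$ with $d+w\in\Theta^E$, $w\le0$ on $R$ and $w\ge0$ on $N$. Let $\mathrm{OPT}_\Theta$ be the least cost of a grid solution.

**Lemma 2.2.** *For every feasible $w$, there is a grid solution $w'$ with $|w'_e|\le2|w_e|$ for all $e$. Moreover, $\mathrm{OPT}_\Theta=\mathrm{OPT}$ holds for the weighted $\ell_1$-norm, for the weighted sum Hamming distance, and for every instance of PIMSTP-W+.*

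*Proof.* First replace the positive entries of $w$ on $R$ and its negative entries on $N$ by zero. This preserves condition 3 of Lemma 2.1 and does not increase the cost. Next, let $\psi:\mathbb R\to\Theta$ be nondecreasing and fix every level. Applying $\psi$ to $d+w$ preserves condition 3, the bounds, the sign conditions and the zero entries of $w$. It therefore yields a grid solution.

Let $\psi$ round to a nearest level. Since $d_e\in\Theta$, the weight of $e$ moves by at most $|w_e|$. This proves the first claim and the Hamming case. For PIMSTP-W+, round down instead.

For the $\ell_1$-norm, first move values outside the range of $\Theta$ to the nearest level. Draw one uniform number $U\in[0,1)$. Round a value $x$ between consecutive levels $\theta<\theta'$ up if $(x-\theta)/(\theta'-\theta)>U$, and down otherwise. The function $|x-d_e|$ is linear between consecutive levels, so the expected cost is unchanged. □

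### 2.3 Reformulation via levels

For a level $\theta$, define

$$
F_e(\theta)=f_e\big((\theta-d_e)^+\big)\quad(e\in N),\qquad
F_r(\theta)=f_r\big(-(d_r-\theta)^+\big)\quad(r\in R).
$$

If the argument violates the bound of the edge, we use a large number $M$ as the value instead. For $e\in N$, the function $F_e$ is nondecreasing and $F_e(\min\Theta)=0$. For $r\in R$, the function $F_r$ is nonincreasing. We will work with the problem

$$
\min\Big\{\sum_{e\in E}F_e(\theta_e)\ :\ \theta\in\Theta^E\text{ admissible}\Big\}.
\tag{Level}
$$

A grid solution gives a solution of (Level) with the same cost. Conversely, let $\theta$ be admissible with cost below $M$. Then the weights $\max\{d_e,\theta_e\}$ on $N$ and $\min\{d_r,\theta_r\}$ on $R$ define a grid solution with the same cost.

When aiming for ratio $\alpha$, we choose $M$ larger than $\alpha$ times the sum of all other values $F_e(\theta)$. For a feasible instance, an $\alpha$-approximate solution of (Level) then costs less than $M$. It therefore gives a feasible $w$ of cost at most $\alpha\,\mathrm{OPT}_\Theta$. For an infeasible instance, every solution of (Level) costs at least $M$, so infeasibility is detected.

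### 2.4 Existing literature

**Partial inverse spanning tree problems.** Part of the literature uses maximum spanning trees, which exchanges increases and decreases. We translate it to our convention.

Cai, Duin, Yang and Zhang [3] solve the decrease-only problem. Li, Zhang and Du [15] show that the increase-only problem is polynomial for $k=1$ and APX-hard for $k\ge2$. The Hamming distance is treated in [14].

The closest earlier work is by Li, Zhang, Yang, Zhang and Du [16]. Building on minimum cuts and on the case of a single required edge, they obtain ratio $k^{1/p}$ under the weighted $\ell_p$-norm and ratio $k$ under the weighted sum Hamming distance. For other follower problems, see [13] and the recent complexity study [11].

**Related problems.** Suppose that required edges have weight $1$, ordinary edges have weight $0$, and only increases are allowed. By Lemma 2.1, the raised edges must meet every cycle through $R$. This is a subset feedback edge set problem, which has a 2-approximation [9]. If $R$ is connected, it is the multiway cut problem with the vertices of $R$ as terminals. Hence, PIMSTP-W+ is APX-hard for connected $R$ [7].

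Our LP follows the labeling relaxations of Călinescu, Karloff and Rabani [4] and of Kleinberg and Tardos [12]. The constant-factor rounding for hierarchies in [12] needs all edges to be charged by multiples of one metric with geometrically decreasing distances. Here, every edge has its own cost profile over the levels, so a different rounding is needed. In the analogous connection problem, the priority Steiner tree problem, edge-dependent levels rule out a constant ratio under a standard complexity assumption [6].

In Section 5.2, we use the round-or-cut technique of Carr, Fleischer, Leung and Phillips [5], see also [2].

## 3 Approximation results

Define

$$
\rho(1)=1,\qquad \rho(n)=2\lceil\log_2n\rceil\quad(n\ge2).
$$

All algorithms below are deterministic, and all ratios refer to feasible instances.

**Theorem 3.1.** *A feasible solution of the PIMSTP with cost at most $(8\rho(\kappa)+1)\,\mathrm{OPT}_\Theta$ can be computed in polynomial time. In particular, under the weighted $\ell_1$-norm and the weighted sum Hamming distance, the problem can be approximated within $9$ if $R$ is connected, and within $16\lceil\log_2\kappa\rceil+1$ if $\kappa\ge2$.*

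For a fixed integer $p\ge2$, apply the theorem with $f_e(w_e)=c_e|w_e|^p$. By Lemma 2.2, this gives ratio $2(8\rho(\kappa)+1)^{1/p}$ under the weighted $\ell_p$-norm.

**Theorem 3.2.** *PIMSTP-W+ with arbitrary nondecreasing costs $f_e$ can be approximated in polynomial time*

1. *within $8\rho(\kappa)$, by solving and rounding $\kappa$ LPs of polynomial size, and*
2. *within $\rho(k)$, by $k$ minimum cut computations.*

**Corollary 3.3.** *For every fixed $\kappa$, the PIMSTP under the weighted $\ell_1$-norm or the weighted sum Hamming distance has a polynomial-time $9$-approximation.*

| Modifications | Required forest | Previous ratio [16] | New ratio |
|---|---|---|---|
| only increases | connected | $k$ | $8$ |
| only increases | $\kappa\ge2$ components | $k$ | $\min\{16\lceil\log_2\kappa\rceil,\ 2\lceil\log_2k\rceil\}$ |
| both directions | connected, or $\kappa$ fixed | $k$ | $9$ |
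| both directions | $\kappa\ge2$ components | $k$ | $16\lceil\log_2\kappa\rceil+1$ |

Table 1: Approximation ratios under the weighted $\ell_1$-norm with bounds.

## 4 Dual and primal bounds for fixed targets

### 4.1 Targets and ranks

Throughout this section, we fix *targets* $\tau\in\Theta^R$, the intended levels of the required edges. We number these edges $r_1,\dots,r_k$ so that $\tau_{r_1}\ge\dots\ge\tau_{r_k}$, breaking ties by a fixed rule. The *first* required edge of a cycle is the one with the smallest index.

For $e\in N$ and $i\in[k]$, let

$$
\varphi_e(i)=F_e(\tau_{r_i}),\qquad \varphi_e(k+1)=0,\qquad g_e(i)=\varphi_e(i)-\varphi_e(i+1)\ge0.
$$

A *ranking* is a map $t:N\to[k+1]$. Rank $i\le k$ stands for the level $\tau_{r_i}$, and rank $k+1$ for the level $\min\Theta$. The cost of a ranking is

$$
\sum_{e\in N}\varphi_e(t(e))=\sum_{e\in N}\sum_{i\in[k]}g_e(i)\,\mathbf 1[t(e)\le i].
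\tag{1}
$$

A ranking *protects* $r_i$ if every cycle with first required edge $r_i$ contains an ordinary edge of rank at most $i$. If it protects all required edges, then its levels together with $\tau$ are admissible, by Lemma 2.1.

The pointwise minimum of several rankings protects every edge that one of them protects. Its cost is at most the sum of their costs.

### 4.2 Decomposition along subtrees

We compare the targets with an arbitrary admissible $\theta\in\Theta^E$. Let

$$
A(\theta)=\{r\in R:\theta_r\ge\tau_r\}
$$

be the set of required edges that reach their target. The next lemma extracts cuts from $\theta$ that overlap little. Its proof uses the familiar device of always charging the smaller half.

**Lemma 4.1.** *Let $\mathcal K$ be a partition of $R$ into the edge sets of $n$ trees, and let $\theta$ be admissible. There are sets $B_i\subseteq V$, one for each $r_i\in A(\theta)$, with the following properties.*

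1. *The cut $\delta(B_i)$ contains $r_i$, but no $r_j$ with $j>i$.*
2. *Every $e\in\delta(B_i)\cap N$ satisfies $\varphi_e(i)\le F_e(\theta_e)$.*
3. *For every $e\in N$, at most $\rho(n)$ members of $\mathcal K$ contain an edge $r_i\in A(\theta)$ with $e\in\delta(B_i)$.*

*Proof.* Let $T\supseteq R$ be a minimum spanning tree for $\theta$. For $Q\subseteq V$, let $\nu(Q)$ be the number of trees in $\mathcal K$ that have a vertex in $Q$.

Delete the edges of $A(\theta)$ from $T$ in order of increasing index. Deleting $r_i$ splits a current component $Q$ into two sets $Q'$ and $Q''$. Every path in $T$ from $Q'$ to $Q''$ uses $r_i$. Hence, exactly one member of $\mathcal K$ meets both sets, and $\nu(Q')+\nu(Q'')=\nu(Q)+1$. Let $B_i$ be a side with the smaller value of $\nu$. Then

$$
\nu(B_i)-1\le\tfrac12\big(\nu(Q)-1\big).
\tag{2}
$$

The edge $r_i$ leaves $B_i$, and every other edge of $T$ leaving $B_i$ was deleted earlier. This proves property 1.

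An ordinary edge $e\in\delta(B_i)$ is not in $T$, and the path in $T$ between its ends contains some $r_j\in A(\theta)$ with $j\le i$. Since $T$ is a minimum spanning tree,

$$
\theta_e\ge\theta_{r_j}\ge\tau_{r_j}\ge\tau_{r_i}.
$$

This proves property 2.

Property 3 is trivial for $n=1$. Let $n\ge2$ and fix a vertex $v$. The sets $B_i$ containing $v$ form a chain $B^{(1)}\supset B^{(2)}\supset\cdots$, and the component that is split to create $B^{(s+1)}$ lies inside $B^{(s)}$. By (2), we have $\nu(B^{(s)})-1\le(n-1)/2^s$.

Thus, if the chain reaches $s=\lceil\log_2n\rceil$, only one member of $\mathcal K$ meets $B^{(s)}$. This member contains the edge whose deletion created $B^{(s)}$, as well as the edges that create all later sets of the chain. So the whole chain is created by edges from at most $\lceil\log_2n\rceil$ members. Applying this to both ends of $e$ proves property 3. □

### 4.3 Dual bounding: an LP for one component

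Let $K$ be a component of $R$, with vertex set $V(K)$. Deleting the edges of $K$ in order of increasing index defines a rooted binary tree $\mathcal H$, the *hierarchy* of $K$. Its nodes are subsets of $V(K)$.

- The root is $V(K)$, and the leaves are the singletons.
- The *index* $i(X)$ of an inner node $X$ is the smallest index of an edge of $K$ inside $X$.
- The children of $X$ are the two parts into which deleting $r_{i(X)}$ splits $X$.

Indices increase along every path from the root. Let $\mathcal H(i)$ consist of the root and all children of nodes with index at most $i$.

The LP has a variable $m_v(X)\in[0,1]$ for each $v\in V$ and $X\in\mathcal H$. In the intended integral solution, $m_v(X)=1$ means that none of the cuts made at the proper ancestors of $X$ separates $v$ from $X$.

For the path $X_0\supset\dots\supset X_s=X$ from the root to $X$, define

$$
\pi_v^X=\big(m_v(X_0)-m_v(X_1),\ \dots,\ m_v(X_{s-1})-m_v(X_s),\ m_v(X_s)\big).
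$$

This vector records where $v$ leaves the path. For $e\in E\setminus K$ and $i\in[k]$, a variable $z_{e,i}\ge0$ indicates that $e$ has rank at most $i$. Finally, a parameter $y\in[0,1]^R$ describes to what extent each required edge reaches its target. We define

$$
L_K^\tau(y)=\min\ \sum_{e\in N}\sum_{i\in[k]}g_e(i)\,z_{e,i}
$$

subject to

$$
\begin{aligned}
m_v(X)&=1&&(X\text{ is the root, or }v\in X),&&\text{(a)}\\
m_v(Y)&\le m_v(X)&&(Y\text{ a child of }X),&&\text{(b)}\\
m_v(Y)+m_v(Y')&\le2-y_{r_{i(X)}}&&(Y,Y'\text{ the children of }X),&&\text{(c)}\\
\|\pi_u^X-\pi_v^X\|_1&\le2z_{e,i}&&(e=uv\in E\setminus K,\ i\in[k],\ X\in\mathcal H(i)),&&\text{(d)}\\
z_{r_j,i}&=0&&(r_j\in R\setminus K,\ i<j).&&\text{(e)}
\end{aligned}
$$

With auxiliary variables for the absolute values, this is an LP of polynomial size. By (a) and (b), every $\pi_v^X$ is a probability vector.

**Lemma 4.2.** *Let $\theta$ be admissible and let $y$ be the characteristic vector of $A(\theta)$. Then, summing over the components of $R$,*

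$$
\sum_K L_K^\tau(y)\le\rho(\kappa)\sum_{e\in N}F_e(\theta_e).
$$

*Proof.* Take the sets $B_i$ from Lemma 4.1 for the partition of $R$ into its components. Fix a component $K$. We define $m$ from the top down, starting with the value $1$ at the root. Let $X$ have index $i$ and children $Y,Y'$.

If $r_i\notin A(\theta)$, set $m_v(Y)=m_v(Y')=m_v(X)$ for all $v$.

Otherwise, note that $Y$ and $Y'$ are each connected by edges of index greater than $i$, and that $r_i$ joins them. By property 1, we may name them so that $Y\subseteq B_i$ and $Y'\cap B_i=\emptyset$. Set

$$
m_v(Y)=m_v(X)\,\mathbf 1[v\in B_i],\qquad m_v(Y')=m_v(X)\,\mathbf 1[v\notin B_i].
$$

Then (a), (b) and (c) hold.

Set $z_{e,i}=1$ if $e\in\delta(B_j)$ for some $r_j\in K\cap A(\theta)$ with $j\le i$, and $z_{e,i}=0$ otherwise. Property 1 gives (e). If $e=uv$ and $z_{e,i}=0$, then $m_u$ and $m_v$ agree on $\mathcal H(i)$, so (d) holds. If $z_{e,i}=1$, then (d) holds because two probability vectors have distance at most $2$.

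An ordinary edge $e$ contributes $\varphi_e(j)$ to the objective, where $j$ is the smallest index with $r_j\in K\cap A(\theta)$ and $e\in\delta(B_j)$. It contributes nothing if there is no such index. By property 2, the contribution is at most $F_e(\theta_e)$. By property 3, it arises for at most $\rho(\kappa)$ components. □

The constant vector $\theta\equiv\max\Theta$ is admissible and has $A(\theta)=R$. The construction above therefore shows that the LP is feasible for $y=\mathbf 1$, and hence for all $y\in[0,1]^R$. Since $y$ occurs only on the right-hand side, $L_K^\tau$ is a convex piecewise linear function of $y$.

### 4.4 Primal bounding: rounding all levels at once

**Theorem 4.3.** *Let $0\le\eta<1$, and let $y_r\ge1-\eta$ for all $r\in K$. A ranking that protects all edges of $K$ and costs at most $\frac{8}{1-\eta}L_K^\tau(y)$ can be computed in polynomial time.*

In the proof, every vertex walks down the hierarchy and may stop early. An edge is raised according to the node at which the walks of its ends first differ. The probability of reaching a node is the *square* of a shifted LP value. This choice makes the errors along a path telescope.

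*Proof.* **Construction.** Let $(m,z)$ be an optimal LP solution, and put

$$
\gamma=\frac2{1-\eta},\qquad a_v(X)=\gamma\Big(m_v(X)-\frac{1+\eta}2\Big).
$$

We have $a_v(X)=1$ if $X$ is the root or contains $v$. The values $a_v$ are nonincreasing along every path from the root. By (c), siblings $Y,Y'$ satisfy

$$
a_v(Y)+a_v(Y')\le0.
\tag{3}
$$

In particular, at most one of them has a positive value.

For each inner node $X$, draw an independent uniform number $U_X\in[0,1)$, shared by all vertices. Every vertex $v$ starts at the root. From an inner node $X$, it moves to a child $Y$ if

$$
a_v(Y)>0\qquad\text{and}\qquad U_X<\big(a_v(Y)/a_v(X)\big)^2.
$$

If there is no such child, it stops. A vertex therefore visits only nodes $X$ with $a_v(X)>0$, and it visits such a node with probability $a_v(X)^2$. A vertex of $K$ always walks to its own leaf.

For an edge $e=uv\in E$, let $t(e)=i(X)$ if both ends visit $X$ and act differently there. Let $t(e)=k+1$ if the two walks coincide. We output the restriction of $t$ to $N$.

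**Feasibility.** We first show that $t(r_j)\ge j$ for every required edge $r_j$. If $r_j\in K$, the walks of its ends part at the node of index $j$. If $r_j=uv\notin K$ and $i<j$, then (d) and (e) imply that $m_u$ and $m_v$ agree on $\mathcal H(i)$. Hence, $u$ and $v$ act alike at all nodes of index at most $i$.

Now let $C$ be a cycle with first required edge $r_i\in K$. Let $Y$ be a child of the node of index $i$, and let $S$ be the set of vertices that visit $Y$. Exactly one end of $r_i$ lies in $S$, so $C$ contains another edge $e\in\delta(S)$. The walks of its ends differ at a proper ancestor of $Y$, and thus $t(e)\le i$. Every required edge $r_j\ne r_i$ of $C$ has $t(r_j)\ge j>i$. So $e$ is ordinary, and $r_i$ is protected for every outcome.

**Claim.** For every $e=uv\in N$ and $i\in[k]$,

$$
\Pr[t(e)\le i]\le4\gamma z_{e,i}.
\tag{4}
$$

**Reduction to one path.** Consider the inner nodes of index at most $i$ on which both $a_u$ and $a_v$ are positive. This set is closed under taking parents, and by (3) it contains no two siblings. Hence, it is empty or a path $X_0\supset\dots\supset X_q$ from the root. The event $t(e)\le i$ means that the walks part at one of these nodes.

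If neither $a_u$ nor $a_v$ is positive on a child of $X_q$, the walks cannot part at $X_q$, and we remove this node from the path. If the path is empty, (4) is trivial. Otherwise, after exchanging $u$ and $v$ if necessary, the last node $X_q$ has a child $X_{q+1}$ with $a_u(X_{q+1})>0$.

Write $a_j=a_u(X_j)$ and $b_j=a_v(X_j)$. Then

$$
1=a_0\ge\dots\ge a_{q+1}>0,\qquad b_0,\dots,b_q>0,\qquad X_{q+1}\in\mathcal H(i).
$$

**Error at one node.** Let $j\le q$. Both vertices visit $X_j$ with probability at most $\min\{a_j^2,b_j^2\}\le a_jb_j$, and this event is independent of $U_{X_j}$. Condition on it, and put $\xi=a_{j+1}/a_j\in(0,1]$ and $\xi'=b_{j+1}/b_j\le1$.

- If $\xi'\ge0$, neither vertex can move to the sibling of $X_{j+1}$. They act differently with probability $|\xi^2-\xi'^2|\le2|\xi-\xi'|$.
- If $\xi'<0$, then $v$ can only move to the sibling. By (3), it does so with probability at most $\min\{1,\xi'^2\}\le|\xi'|$. The vertex $u$ moves with probability $\xi^2\le\xi$. So they act differently with probability at most $\xi+|\xi'|=|\xi-\xi'|$.

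Summing over the path gives

$$
\Pr[t(e)\le i]\le2\sum_{j=0}^q|a_{j+1}b_j-a_jb_{j+1}|.
\tag{5}
$$

**Summing the errors.** For $h=(h_0,\dots,h_{q+1})$, write $H_j=\sum_{s\ge j}h_s$. With the numbers $a_j$ fixed, define the seminorm

$$
\Psi(h)=\sum_{j=0}^q|a_{j+1}H_j-a_jH_{j+1}|.
$$

First let $h$ have the entry $-1$ in position $s$, the entry $1$ in a position $s'>s$, and zeros elsewhere. Then $H_j=1$ for $s<j\le s'$, and $H_j=0$ otherwise. The only terms of $\Psi(h)$ that can be nonzero are

- $a_s$ for $j=s$,
- $a_j-a_{j+1}$ for $s<j<s'$, and
- $a_{s'+1}$ for $j=s'$, provided that $s'\le q$.

Therefore,

$$
\Psi(h)\le a_s+(a_{s+1}-a_{s'})+a_{s'}\le2.
$$

Every vector $h$ with coordinate sum zero is a nonnegative combination of such vectors and their negatives, with coefficients summing to $\|h\|_1/2$. It follows that $\Psi(h)\le\|h\|_1$ for all such $h$.

Now take $h=\pi_v^X-\pi_u^X$ with $X=X_{q+1}$. Its coordinates sum to zero, and $H_j=m_v(X_j)-m_u(X_j)$. Hence $b_j=a_j+\gamma H_j$, and the sum in (5) equals $\gamma\Psi(h)$. By (d),

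$$
\Pr[t(e)\le i]\le2\gamma\Psi(h)\le2\gamma\|h\|_1\le4\gamma z_{e,i}.
$$

This proves the claim. By (1), the expected cost of $t$ is at most $4\gamma L_K^\tau(y)=\frac8{1-\eta}L_K^\tau(y)$.

**Derandomization.** For each inner node $X$, the range of $U_X$ splits into at most $|V|+1$ intervals with rational endpoints, on each of which all decisions at $X$ are constant. Suppose that intervals have been fixed for some nodes. By independence, the conditional probability that two given walks part at a node $X$ is a product with one explicit factor for $X$ and one for each of its proper ancestors. So the conditional expected cost is computable in polynomial time. We fix the intervals one node at a time, always choosing one that does not increase this expectation. □

## 5 Approximation algorithms

### 5.1 Only weight increases

*Proof of Theorem 3.2.* Choose the targets $\tau_r=d_r$, which cost nothing. By Lemma 2.2, there is an optimal solution $w^*$ that is a grid solution. The vector $\theta^*=d+w^*$ is admissible, has $A(\theta^*)=R$, and satisfies $\sum_{e\in N}F_e(\theta^*_e)=\mathrm{OPT}$.

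For part 1, apply Theorem 4.3 with $y=\mathbf 1$ and $\eta=0$ to every component, and take the pointwise minimum of the rankings. It protects all required edges. By Lemma 4.2, it costs at most

$$
8\sum_KL_K^\tau(\mathbf 1)\le8\rho(\kappa)\,\mathrm{OPT}.
$$

For part 2, do the following for each $i\in[k]$. Starting from $G$, delete $r_1,\dots,r_i$, contract $r_{i+1},\dots,r_k$, and give each ordinary edge $e$ the capacity $\varphi_e(i)$. The ends of $r_i$ remain distinct because $R$ is a forest. Compute a minimum cut between them, of value $\lambda_i$.

Give the edges of this cut rank $i$, and all other ordinary edges rank $k+1$. A cycle with first required edge $r_i$ crosses the cut a second time, necessarily in an ordinary edge. So this ranking protects $r_i$ at cost $\lambda_i$. We output the pointwise minimum of these $k$ rankings.

Apply Lemma 4.1 to $\theta^*$ and the partition of $R$ into single edges. By property 1, $B_i$ is a candidate in the $i$-th cut problem. Properties 2 and 3 give

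$$
\sum_{i\in[k]}\lambda_i\le\sum_{i\in[k]}\ \sum_{e\in\delta(B_i)\cap N}F_e(\theta_e^*)\le\rho(k)\,\mathrm{OPT}.\qquad\square
$$

### 5.2 Weight increases and decreases

If weights may be decreased, there are exponentially many choices of targets, and the LPs depend on this choice. We therefore search over fractional choices of levels and let each of them determine its own targets.

*Proof of Theorem 3.1.* Put $\rho=\rho(\kappa)$, $\alpha=8\rho+1$ and $\eta=1/\alpha$. Scale the values $F_e(\theta)$ to integers, and let $Z^*$ be the optimal value of (Level). By Section 2.3, it suffices to find an admissible vector of cost at most $\alpha Z^*$.

**A family of lower bounds.** Let $P$ be the polytope of all $x\in\mathbb R_{\ge0}^{R\times\Theta}$ with $\sum_{\theta\in\Theta}x_{r,\theta}=1$ for all $r\in R$. For $x\in P$ and targets $\tau$, define

$$
D(x)=\sum_{r,\theta}F_r(\theta)x_{r,\theta},\qquad
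y^\tau_r(x)=\sum_{\theta\ge\tau_r}x_{r,\theta},\qquad
\Phi_\tau(x)=D(x)+\frac1\rho\sum_KL_K^\tau\big(y^\tau(x)\big).
$$

Let $\theta^*$ be optimal for (Level), and let $x^*\in P$ be the 0-1 vector that encodes its levels on $R$. For every $\tau$, the vector $y^\tau(x^*)$ is the characteristic vector of $A(\theta^*)$. Lemma 4.2 yields

$$
\Phi_\tau(x^*)\le Z^*\qquad\text{for all }\tau\in\Theta^R.
\tag{6}
$$

**Rounding a point.** Given $x\in P$, define targets $\tau=\tau(x)$ as follows. For each $r$, let $\tau_r$ be the largest level with $\sum_{\theta\ge\tau_r}x_{r,\theta}\ge1-\eta$. By maximality, $\sum_{\theta\le\tau_r}x_{r,\theta}>\eta$. Since $F_r$ is nonnegative and nonincreasing, we get $\sum_rF_r(\tau_r)\le D(x)/\eta$.

Theorem 4.3 applies to $y^\tau(x)$ for every component. The pointwise minimum of the resulting rankings, together with $\tau$, gives an admissible vector. Since $1/\eta=\alpha$ and $8/(1-\eta)=\alpha/\rho$, its cost is at most

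$$
\frac{D(x)}\eta+\frac8{1-\eta}\sum_KL_K^\tau\big(y^\tau(x)\big)=\alpha\,\Phi_{\tau(x)}(x).
\tag{7}
$$

It remains to find $x\in P$ with $\Phi_{\tau(x)}(x)\le Z^*$.

**Finding the point.** For an integer $Z$, let

$$
P_Z=\{x\in P:\Phi_\tau(x)\le Z\text{ for all }\tau\in\Theta^R\}.
$$

Write the LPs of Section 4.3 in inequality form. Their dual feasible regions do not depend on $y$. Hence, on $P$, each $\Phi_\tau$ is the maximum of finitely many affine functions, one for each choice of basic feasible dual solutions. These functions have polynomial encoding length. So $P_Z$ is a polytope described by inequalities of polynomial encoding length.

Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or proves it empty in oracle-polynomial time [10, Section 6.4]. We run this method and treat a query $x$ as follows.

1. If $x\notin P$, return a violated constraint of $P$.
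2. Otherwise, compute $\tau=\tau(x)$ and solve the LPs to evaluate $\Phi_\tau(x)$. If $\Phi_\tau(x)\le Z$, stop with *success*.
3. Otherwise, basic optimal dual solutions give an affine function $\ell$ with $\ell\le\Phi_\tau$ on $P$ and $\ell(x)=\Phi_\tau(x)>Z$. Return the inequality $\ell(\cdot)\le Z$.

Every returned inequality is valid for $P_Z$ and violated by the query. A point of $P_Z$ found by the method also counts as a success. After polynomial time, we thus either have some $x\in P$ with $\Phi_{\tau(x)}(x)\le Z$, or know that $P_Z$ is empty. By (6), every run with $Z\ge Z^*$ succeeds.

The run for $Z=-1$ fails. The run for the cost of the constant vector $\max\Theta$ succeeds. By binary search, we find an integer $Z$ such that the run for $Z$ succeeds and the run for $Z-1$ fails. Then $Z-1<Z^*$, and hence $Z\le Z^*$. By (7), rounding the point found for $Z$ gives an admissible vector of cost at most $\alpha Z^*$. □

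### 5.3 A fixed number of components

*Proof of Corollary 3.3.* The forest $R$ has $k+\kappa\le2k$ vertices. Enumerate the at most $(2k)^{2(\kappa-1)}$ lists of $\kappa-1$ pairs of these vertices. For each list, identify the two vertices of every pair. Keep the list if $R$ becomes a tree. Ordinary edges that become loops receive the level $\min\Theta$ and are removed.

Compute a $9$-approximate solution of (Level) in each resulting graph, and return the cheapest one. Every cut of such a graph is a cut of $G$. By condition 2 of Lemma 2.1, all these solutions are admissible in $G$.

Let $\theta^*$ be optimal in $G$, with a minimum spanning tree $T\supseteq R$. Each of the $k+1$ components of $T-R$ contains a vertex of $R$. Identifying the vertices of $R$ within each of these components takes $\kappa-1$ identifications and turns $R$ into a tree. The fundamental cuts of the required edges survive, so $\theta^*$ remains admissible. Hence, one of the enumerated instances has optimal value at most that of $G$. □

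## 6 Conclusion

We have shown that the PIMSTP with bounds has an $O(\log(\kappa+1))$-approximation under the weighted $\ell_1$-norm and the weighted sum Hamming distance. For connected $R$, the ratio is constant. By APX-hardness, only the value of this constant can be improved, unless $\mathcal P=\mathcal{NP}$.

The proofs also supply bounds for exact methods such as the one in [13]. For PIMSTP-W+ with connected $R$, one LP gives a dual bound and a feasible solution within a factor of $8$ of each other. For general $R$, the $k$ minimum cuts give such a pair within a factor of $\rho(k)$. We have not tested these bounds computationally.

The main remaining question is whether the dependence on $\kappa$ is necessary. We prove no superconstant lower bound. In our analysis, the logarithm arises only in Lemma 4.1, because different components may pay for the same edge. A constant ratio for all forests would have to avoid this repeated payment.
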